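# How Robust Are Cut Relaxations for Community Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra, Perry and Wein showed that a semidefinite program (SDP) finds two planted communities despite any number of "helpful" edge changes, provided $(a-b)^2>C(a+b)$ for a large constant $C$. We determine how far $C$ can be lowered when the average degree is a large constant. For their SDP the answer is exactly $8$, four times the threshold of the random model. For minimum bisection, solved exactly with their balance penalty, it is $8P_*^2\approx 4.66$, where $P_*$ is the Parisi constant. No relaxation between these two programs goes below $8P_*^2$. We then show that this barrier is not inherent in robustness. At large constant degree, a polynomial-time algorithm achieves constant expected overlap against every monotone adversary once $(a-b)^2\ge 4.6(a+b)$.

## 1 Introduction

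### 1.1 Background

There are two main approaches to average-case inference. Statistical physics supplies message-passing algorithms and predicts sharp thresholds. Convex optimization supplies algorithms whose guarantees tend to survive changes to the model. The stochastic block model [HLL83] is a natural place to compare them.

Each of $n$ vertices receives an independent uniform label $\sigma_i\in\{\pm1\}$. Each pair is then joined independently, with probability $a/n$ if its labels agree and $b/n$ otherwise. Here $a>b>0$ are constants. We write
$$d=\frac{a+b}2,\qquad \lambda=\frac{a-b}{\sqrt{2(a+b)}},\qquad \theta=\frac{\lambda}{\sqrt d}.$$
A partition correlated with $\sigma$ can be found exactly when $\lambda>1$, that is, when $(a-b)^2>2(a+b)$. This was predicted in [DKMZ11] and proved in [MNS15, Mas14, MNS18].

### 1.2 Semirandom Models

In the semirandom model of Feige and Kilian [FK01], an adversary sees $\sigma$ and a block-model sample $G_{\rm pre}$. It may insert any edges whose endpoints have equal labels and delete any edges whose endpoints have different labels. These changes are called *monotone*. The algorithm sees only the resulting graph $G$.

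Moitra, Perry and Wein [MPW16] proved that monotone changes strictly raise the recovery threshold. They also proved that the SDP of Guédon and Vershynin [GV16] is robust to them when $a>20$ and $\lambda$ exceeds a large constant; see also [MMV16]. Later work obtained optimal error exponents at large $\lambda$ [FC20, LM22]. The robust algorithms of [DdNS21, HHMRS26] reach $\lambda=1$, but allow only a small fraction of the edges to change.

In the random model the SDP works down to $\lambda=1+o(1)$ as $d\to\infty$, by a theorem of Montanari and Sen [MS16]. Wein's talk on [MPW16] asks whether that analysis can be made robust. It also suggests that SDPs miss the threshold only because they solve the harder, semirandom problem. How much does the SDP actually lose to the adversary, and is all of that loss necessary?

### 1.3 Main Results

Let $A$ be the adjacency matrix of $G$ and $J$ the all-ones matrix. A *relaxation* is a closed set $\mathcal K$ with
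$$\mathsf{CUT}:=\{xx^\top:x\in\{\pm1\}^n\}\ \subseteq\ \mathcal K\ \subseteq\ \mathsf{SDP}:=\{X\succeq0:X_{ii}\le1\}.$$
Its program is
$$\text{maximize }\langle A-\tau J,X\rangle\ \text{ over }X\in\mathcal K,\qquad\text{where } d/n\le\tau=o(1).$$
This covers minimum bisection with a balance penalty, and every level of its sum-of-squares hierarchy. The penalty is $\tau=d/n$ in [MS16] and $\tau=(\log n)/n$ in [MPW16, Proposition 7.9]. We write a.a.s. for "with probability tending to one as $n\to\infty$".

**Definition 1.1.** A relaxation *succeeds robustly* if, for some $c>0$, a.a.s. every maximizer satisfies $\sigma^\top X\sigma\ge cn^2$, whatever the monotone changes.

An adversary *blinds* a relaxation if a.a.s. the vertices can be partitioned into $O(1)$ classes with two properties. Each class is split evenly between the communities, up to $o(n)$ vertices. The Gram vectors of every maximizer are constant on each class, up to total squared error $o(n)$. In particular, $\sigma^\top X\sigma=o(n^2)$.

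**Theorem 1.2 (the SDP).**

1. For all $a>b>0$ with $\lambda<2d/(d+1)$, an adversary that only adds edges blinds $\mathsf{SDP}$. The same holds with the constraint $X_{ii}=1$.
2. For each $\lambda>2$ and all $d\ge d_0(\lambda)$, every relaxation succeeds robustly.

So the Montanari–Sen guarantee cannot be made robust. At large degree, helpful changes move the SDP's threshold from $\lambda=1$ to exactly $\lambda=2$.

Tightening the relaxation helps only up to a point. Let $P_*\approx0.7632$ be the ground state energy of the Sherrington–Kirkpatrick model.

**Theorem 1.3 (all relaxations).** Suppose that $n\tau\to\infty$.

1. For each $0<\lambda<2P_*$ and all $d\ge d_0(\lambda)$, a single adversary that only adds edges blinds every relaxation.
2. For each $\lambda>2P_*$ and all $d\ge d_0(\lambda)$, $\mathsf{CUT}$ succeeds robustly.

Appendix A proves that $8P_*^2>4.65$. The next theorem therefore covers parameters at which every relaxation in Theorem 1.3 fails.

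**Theorem 1.4 (beyond minimum bisection).** There are absolute constants $d_0,m,c>0$ and a polynomial-time algorithm, with input $G$ and $d$, such that the following holds whenever $d\ge d_0$ and $(a-b)^2\ge4.6(a+b)$.

A.a.s., for every choice of monotone changes, the algorithm returns at most $m$ vectors in $[-1,1]^n$, one of which satisfies $|\langle e,\sigma\rangle|\ge cn$. It also returns a random labeling $\hat\sigma\in\{\pm1\}^n$ such that, for every fixed $\delta>0$,
$$\Pr\big[\,|\langle\hat\sigma,\sigma\rangle|\ge \delta cn/(2m)\,\big]\ge1-\delta-o(1).$$

Averaging $ee^\top$ over the list gives a matrix in $\mathsf{SDP}$ that meets the success criterion of Definition 1.1. The single labeling has constant expected overlap, which is weak recovery as defined in [DdNS21, HHMRS26]. The definition in [MPW16] asks for a fixed overlap with probability $1-o(1)$, and we do not prove that for $\hat\sigma$.

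| Method | Constant $C$ needed for robustness, as $d\to\infty$ |
|---|---|
| SDP | exactly $8$ |
| Minimum bisection ($n\tau\to\infty$) | exactly $8P_*^2\approx4.66$ |
| Algorithm of Theorem 1.4 | at most $4.6$ |

The second parts of Theorems 1.2 and 1.3 apply the comparison argument of [GV16, MPW16] to known estimates. The new results are the two lower bounds and the algorithm.

The value $\lambda=2$ is where the planted cut passes the spectral bound on cuts in a random graph. In closely related models there is evidence that no better bound can be certified efficiently [BKW20, BBKMW21]. Theorem 1.4 gives efficient robust recovery well below that point.

## 2 Models and Adversaries

### 2.1 Preliminaries

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $a,b$ fixed, and such estimates hold a.a.s. We write $o_d(1)$ for a quantity that vanishes as $d\to\infty$ with $\lambda$ fixed. From now on, $C$ denotes a constant independent of $n$ and $d$, which may change from line to line. Scalar functions act on matrices entrywise, $\circ$ is the entrywise product, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms.

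Let $A_{\rm pre}$ be the adjacency matrix of $G_{\rm pre}$, and put
$$S=A-A_{\rm pre},\qquad B=\frac{A_{\rm pre}-(d/n)J}{\sqrt d},\qquad W=B-\frac\lambda n\sigma\sigma^\top .$$
Monotonicity says that $\sigma_i\sigma_jS_{ij}\ge0$. Given $\sigma$, the entries of $W$ above the diagonal are independent and centered. The squared degrees of $G_{\rm pre}$ sum to $O(n)$, so any $o(n)$ vertices meet $o(n)$ edges.

**The broadcast tree.** We use the standard local law of large numbers for the block model (see [MNS15, BLM18]). Give the vertices i.i.d. marks, and fix a bounded function of the labeled, marked neighborhood of some fixed radius. Its average over vertices converges in probability to its expectation on a Poisson$(d)$ Galton–Watson tree. Its average over ordered edges converges to its expectation on two independent such trees joined at their roots. In both limits the root label is uniform and the edge signs $s_{ij}=\sigma_i\sigma_j$ are i.i.d. with mean $\theta$. The root label, signs and marks are independent of each other and of the tree.

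**A coupling.** We may write $G_{\rm pre}=G_0\cup H$. Here $G_0\sim G(n,b/n)$ is independent of $\sigma$, and $H$ independently contains each pair with equal labels with probability $(a-b)/(n-b)$. Let $A_0$ and $D_0$ be the adjacency and degree matrices of $G_0$. We need two published facts.

**Fact 2.1** ([FM17, Theorem 5.1]). Fix $b>1$ and $0<\delta<b^{-1/2}$, and let $u=b^{-1/2}-\delta$. A.a.s.,
$$A_0-\tfrac bnJ\preceq\tfrac{1+\delta-u^2}{u}I+uD_0.$$

**Fact 2.2** ([DMS17]). A.a.s., the minimum bisection of $G_0$ has $n\big(b/4-P_*\sqrt b/2+o(\sqrt b)\big)$ edges, where the error term refers to $b\to\infty$.

### 2.2 Proof Idea

**Why relaxations fail.** The adversary colors the vertices so that the colors fit the noise well and say nothing about $\sigma$. It then adds a clique on each set of vertices with a common color and label. Any maximizer must be nearly constant on these cliques, so the program collapses to one of constant size. In that program, the coloring beats the true partition.

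**The problem of large entries.** Suppose we move a solution $X$ toward a better matrix $X^*$ with the sign pattern of $\sigma\sigma^\top$. Monotone changes can oppose this move only on pairs where $|X_{ij}|>|X^*_{ij}|$. Our algorithm therefore flattens the objective outside a small interval, so that large entries have zero gradient. The new objective is not concave, but a stationary point will suffice.

**The problem of the target.** When $\lambda<2$, the vector $\sigma$ has a smaller Rayleigh quotient than the noise. We compare instead with a reweighted copy $v$ of $\sigma$ whose quotient exceeds $2$. A vector correlated with $v$ may still be orthogonal to $\sigma$. When that happens, we subtract what we have learned and repeat. Keeping the weights within a factor of three of each other makes this subtraction compatible with monotonicity.

### 2.3 The Adversary

Let $\Omega$ be a fixed finite set and $\chi:[n]\to\Omega$ a coloring. Its *cells* are $V_{\omega,s}=\{i:\chi_i=\omega,\ \sigma_i=s\}$. We say that $\chi$ has *profile* $(\pi,\pi')$ if each cell has $n/(2|\Omega|)+o(n)$ vertices, and the number of ordered edges of $G_{\rm pre}$ in $V_{\omega,s}\times V_{\omega',s'}$ is
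$$\frac{dn}4\big(\pi(\omega,\omega')+\theta ss'\,\pi'(\omega,\omega')\big)+o(n).\tag{1}$$
Here $\pi$ and $\pi'$ are symmetric probability distributions on $\Omega^2$, possibly random and depending on $n$, and $\pi'$ has uniform marginals.

> **Adversary.** In each cell, choose a subset $Q_{\omega,s}$ as large as the smallest cell. Add all missing edges inside each $Q_{\omega,s}$.

These changes are monotone. For a vector-valued function $p$ on $\Omega$, write $\mathbb Ep$ for its uniform average and $\mathcal E_\pi(p)=\sum_{\omega,\omega'}\pi(\omega,\omega')\langle p(\omega),p(\omega')\rangle$.

## 3 Where Relaxations Fail

**Lemma 3.1.** Let $\chi$ have profile $(\pi,\pi')$. Assume that $\pi$ has uniform marginals or that $n\tau\to\infty$. Suppose that, for some $\mu$ exceeding $\theta$ by at least a positive constant:

- $\mathcal E_\pi(p)\le\mu\,\mathbb E\|p\|^2$ whenever $\mathbb Ep=0$;
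- some $p^0$ with unit-vector values has $\mathbb Ep^0=0$ and $\mathcal E_\pi(p^0)=\mu$.

Then the adversary blinds every relaxation that contains all Gram matrices of vectors from $\{\pm p^0(\omega):\omega\in\Omega\}$.

*Proof.* Assign $p^0(\omega)$ to the vertices of $Q_{\omega,+}\cup Q_{\omega,-}$. Assign $\pm p^0(\omega_0)$ alternately to the remaining $o(n)$ vertices, for some fixed $\omega_0$. The Gram matrix $X^0$ is feasible, equals $1$ on every added edge, and satisfies $\langle J,X^0\rangle\le1$.

Let $X$ be a maximizer, with Gram vectors $U_i$. Comparing it with $X^0$ gives
$$\langle A_{\rm pre},X\rangle-\tau\langle J,X\rangle-\sum_{i,j}S_{ij}(1-X_{ij})\ \ge\ \langle A_{\rm pre},X^0\rangle-\tau=dn\mu+o(n).\tag{2}$$
The two terms subtracted on the left are nonnegative, and $\|A_{\rm pre}\|_1=O(n)$. Hence both are $O(n)$.

We have $\|U_i-U_j\|^2\le2(1-X_{ij})$, and only $O(n)$ pairs were already edges. So $\sum_{i,j\in Q_{\omega,s}}\|U_i-U_j\|^2=O(n)$ for each clique. The cliques have linear size, so the total squared distance of their vectors from the clique means is $O(1)$.

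Write the mean on $Q_{\omega,s}$ as $p(\omega)+s\,q(\omega)$. Then $\|p(\omega)\|^2+\|q(\omega)\|^2\le1$, and
$$\sum_i\|U_i-p(\chi_i)-\sigma_iq(\chi_i)\|^2=o(n).\tag{3}$$
By Cauchy–Schwarz and (1),
$$\langle A_{\rm pre},X\rangle=dn\big(\mathcal E_\pi(p)+\theta\,\mathcal E_{\pi'}(q)\big)+o(n),\qquad \langle J,X\rangle=n^2\|\mathbb Ep\|^2+o(n^2).$$
Now $\mathcal E_{\pi'}(q)\le\mathbb E\|q\|^2$ and $\tau\ge d/n$, so (2) yields
$$\mu\le\mathcal E_\pi(p)-\|\mathbb Ep\|^2+\theta\,\mathbb E\|q\|^2+o(1).$$

If $\pi$ has uniform marginals, then $\mathcal E_\pi(p)-\|\mathbb Ep\|^2=\mathcal E_\pi(p-\mathbb Ep)$. If $n\tau\to\infty$, then $\tau\langle J,X\rangle=O(n)$ forces $\|\mathbb Ep\|=o(1)$, and the same identity holds up to $o(1)$. In either case,
$$\mu\le\mu\big(1-\mathbb E\|q\|^2\big)+\theta\,\mathbb E\|q\|^2+o(1).$$
Thus $\mathbb E\|q\|^2=o(1)$. By (3), the color classes witness blindness. All estimates are uniform over $X$ and $\mathcal K$. ∎

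### 3.1 The SDP

We start from the local Gaussian construction of Fan and Montanari [FM17]. To obtain a finite, symmetric set of colors, we keep only the relative order of several independent samples.

*Proof of Theorem 1.2(1).* Fix integers $R$ and $r$. Give each vertex $j$ an independent standard Gaussian $\zeta_j\in\mathbb R^r$. Using distances in $G_{\rm pre}$, set
$$\xi_i(j)=d^{-\operatorname{dist}(i,j)/2}\,\mathbf 1[\operatorname{dist}(i,j)\le R],\qquad g_i=\frac1{\|\xi_i\|}\sum_j\xi_i(j)\zeta_j.$$
Let $\chi_i$ be the ordering of the $r$ coordinates of $g_i$, so that $|\Omega|=r!$.

Consider the root edge $ij$ in the local limit. Given the tree, $g_i$ and $g_j$ are standard Gaussians with correlation $\rho=\langle\xi_i,\xi_j\rangle/(\|\xi_i\|\|\xi_j\|)\ge0$. They are independent of the labels. So $\chi$ has profile $(\pi,\pi)$, where $\pi$ is the law of their two orderings. This law has uniform marginals.

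Let $d^kZ_k$ be the total number of vertices at depth $k$ in the two trees, and put $\Sigma_R=\sum_{k<R}Z_k$. Then
$$\rho\ge\frac{2\langle\xi_i,\xi_j\rangle}{\|\xi_i\|^2+\|\xi_j\|^2}=\frac{2d^{-1/2}\Sigma_R}{(1+1/d)\Sigma_R+Z_R}.$$
The nonnegative martingale $Z_R$ converges almost surely. If its limit is positive then $\Sigma_R\to\infty$, and in every case $\Sigma_R\ge2$. Hence $Z_R/\Sigma_R\to0$. Our hypothesis says that $2\sqrt d/(d+1)>\theta$, so by Fatou's lemma we can fix $R$ with $\mathbb E\rho>\theta$.

Let $\mu$ be the largest eigenvalue of $\mathcal E_\pi$ on mean-zero scalar functions in $L^2(\Omega)$. For a standard Gaussian $g\in\mathbb R^r$ with first coordinate $g^{(1)}$, put $F=\mathbb E[g^{(1)}\mid\text{the ordering of }g]$. Then $\mathbb EF=0$. Since $\rho\ge0$, every level of the Hermite expansion of $F$ contributes nonnegatively to $\mathcal E_\pi(F)$. The first level alone gives
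$$\mathcal E_\pi(F)\ge(\mathbb E\rho)\,\big(\mathbb E[Fg^{(1)}]\big)^2=(\mathbb E\rho)\,(\mathbb EF^2)^2.$$
Therefore $\mu\ge(\mathbb E\rho)\,\mathbb EF^2$.

As $r\to\infty$, the rank of $g^{(1)}$ divided by $r$ converges to $\Phi(g^{(1)})$, where $\Phi$ is the normal distribution function. Truncations of $\Phi^{-1}(\mathrm{rank}/r)$ therefore approximate $g^{(1)}$ arbitrarily well in $L^2$, and so $\mathbb EF^2\to1$. Fix $r$ with $\mu>\theta$.

Finally, permuting coordinates acts transitively on $\Omega$ and preserves $\pi$. If $F_1,\dots,F_k$ is an orthonormal basis of the mean-zero $\mu$-eigenspace, it follows that $\sum_lF_l(\omega)^2$ is constant, and hence equal to $k$. Apply Lemma 3.1 with $p^0=(F_1,\dots,F_k)/\sqrt k$. ∎

### 3.2 Every Relaxation

*Proof of Theorem 1.3(1).* Let $\chi:[n]\to\{\pm1\}$ be a minimum bisection of $G_0$, chosen as a function of $G_0$ alone. Let $\pi_0$ be the distribution of colors on a uniform ordered edge of $G_0$, and let $\pi'$ be uniform on $\{\pm1\}^2$.

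The pair $(\sigma,H)$ is independent of $(G_0,\chi)$. By Chebyshev's inequality, the following hold up to $o(n)$:

- Each cell has $n/4$ vertices.
- The edges of $G_0$ with given colors divide evenly among the four label patterns.
- $H$ has $(a-b)n/16$ ordered edges for each ordered pair of cells with the same label.

So $\chi$ has profile $(\pi,\pi')$ with $\pi=(1-\theta)\pi_0+\theta\pi'$.

Take $p^0(\omega)=\omega$ and $\mu=\mathcal E_\pi(p^0)$. Every mean-zero $p$ has the form $p(\omega)=\omega\,p(1)$, so $\mathcal E_\pi(p)=\mu\,\mathbb E\|p\|^2$. Since $1-\theta=b/d$, Fact 2.2 gives
$$\mu=\frac bd\cdot\frac{2P_*+o_d(1)}{\sqrt b}=\frac{2P_*+o_d(1)}{\sqrt d}.$$
For large $d$, this exceeds $\theta=\lambda/\sqrt d$ by a positive constant. The Gram matrices required by Lemma 3.1 lie in $\mathsf{CUT}$, so the lemma applies to every relaxation. ∎

## 4 Where Relaxations Succeed

We first record two bounds on the noise. Both will be used again in Section 5.

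**Lemma 4.1.** Let $k\ge1$, and let $\mathcal F$ be a deterministic family of at most $e^{kn}$ matrices. With probability at least $1-2e^{-n}$, every $M\in\mathcal F$ satisfies
$$|\langle W,M\rangle|\le4\sqrt k\,\|M\|_F+4kn\|M\|_\infty/\sqrt d.$$

*Proof.* Condition on $\sigma$. The off-diagonal part is a sum of independent centered terms. Each is bounded by $2\|M\|_\infty/\sqrt d$, and their total variance is at most $4\|M\|_F^2/n$. Apply Bernstein's inequality with failure probability $2e^{-2kn}$, and take a union bound. The diagonal contributes at most $a\|M\|_\infty/\sqrt d$. ∎

**Lemma 4.2.** Fix $\lambda$. For large $d$, a.a.s. every $X\in\mathsf{SDP}$ satisfies
$$\langle W,X\rangle\le d^{-1/2}\langle A_0-\tfrac bnJ,X\rangle+Cd^{-1/4}n,\tag{4}$$
$$\langle W,X\rangle\le2\operatorname{tr}X+Cd^{-1/4}n.\tag{5}$$

*Proof.* Let $A_H$ be the adjacency matrix of $H$. Up to a matrix of $\ell_1$ norm $o(n)$,
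$$\sqrt d\,W=(A_0-\tfrac bnJ)+(A_H-\mathbb E[A_H\mid\sigma]).$$
Bernstein's inequality and a union bound over $s,t\in\{\pm1\}^n$ give
$$|s^\top(A_H-\mathbb E[A_H\mid\sigma])t|\le Cn(1+\sqrt{a-b})\le Cd^{1/4}n.$$
Grothendieck's inequality extends this bound to $X\in\mathsf{SDP}$, as in [GV16]. This proves (4).

Next apply Fact 2.1 with $\delta=1/b$. Then $(1+\delta-u^2)/u\le\sqrt b+C$ and $u\le b^{-1/2}$. Also $\sum_i|(D_0)_{ii}-b|\le2\sqrt b\,n$ a.a.s. Thus $\langle A_0-\frac bnJ,X\rangle\le2\sqrt b\operatorname{tr}X+Cn$, which gives (5). ∎

*Proof of Theorems 1.2(2) and 1.3(2).* Let $X$ be a maximizer. Since $|X_{ij}|\le1$, monotonicity gives $\langle S,X\rangle\le\langle S,\sigma\sigma^\top\rangle$. Hence
$$\langle A_{\rm pre}-\tau J,X\rangle\ge\langle A_{\rm pre}-\tau J,\sigma\sigma^\top\rangle=\lambda\sqrt d\,n+o(n).\tag{6}$$
Using $\tau\ge d/n$, we get
$$\frac\lambda n\,\sigma^\top X\sigma\ge\lambda n-\langle W,X\rangle-o(n).$$
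By (5), the right side is at least $(\lambda-2-o_d(1))n$. This proves Theorem 1.2(2).

Now suppose that $X=xx^\top\in\mathsf{CUT}$ and $n\tau\to\infty$. Then (6) forces $\sum_ix_i=o(n)$, so $x$ differs from a bisection in $o(n)$ places. Fact 2.2 and (4) give $\langle W,X\rangle\le(2P_*+o_d(1))n$. This proves Theorem 1.3(2). ∎

## 5 Can an Algorithm Do Better?

We now prove Theorem 1.4. For fixed $d$, a block model with larger $\lambda$ can be obtained from one with smaller $\lambda$ by random monotone changes. So we fix $\lambda=\sqrt{2.3}$ throughout this section.

### 5.1 Reweighting the Truth

The following vector is used only in the analysis. Its construction adapts message passing for nonnegative PCA [MR16] to a sparse graph and a bounded interval of weights.

**Lemma 5.1.** There are absolute constants $\varepsilon\in(0,1)$ and $\kappa>0$ such that, for large $d$, a.a.s. there is $y\in[-1,1]^n$ for which $v=(2+\varepsilon)\sigma+y$ satisfies
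$$v^\top(B-2I)v\ge\kappa n.$$

*Proof.* For a function $f$ and $g\sim N(0,1)$, write $m_1=\mathbb Ef(g)$ and $m_2=(\mathbb Ef(g)^2)^{1/2}$. We want $f$ to satisfy
$$\operatorname{Lip}(f)<m_2,\qquad \lambda m_1^2+2m_2\,\mathbb Ef'(g)>2m_2^2.\tag{7}$$
Let $f(g)$ be $g+1.5$ clipped to $[0.9,2.7]$. Gaussian integration gives, to five decimal places,
$$m_1=1.61257,\qquad m_2^2=3.02986,\qquad \mathbb Ef'=\Phi(1.2)-\Phi(-0.6)=0.61068.$$
So $\operatorname{Lip}(f)=1<m_2$. In the second inequality of (7), the left side exceeds $6.069$ and the right side is below $6.060$.

Both conditions are invariant under scaling, so we may rescale $f$ to have range $[1,3]$. They are strict, so they survive slight mollification and the addition of a small constant $\varepsilon>0$. We obtain a smooth nondecreasing $f:\mathbb R\to[1+\varepsilon,3+\varepsilon]$, with bounded first and second derivatives, that satisfies (7).

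Give the vertices independent standard Gaussian marks $g_i$. On ordered edges of $G_{\rm pre}$, define $w^0_{i\to j}=f(g_i)$ and
$$h^t_{i\to j}=\frac1{m_2}\Big(\frac1{\sqrt d}\sum_{l\sim i,\ l\ne j}s_{il}\,w^{t-1}_{l\to i}-\lambda m_1\Big),\qquad w^t_{i\to j}=f(h^t_{i\to j}).$$
Define $w_i$ in the same way as $w^t_{i\to j}$, but summing over all neighbors. Put $v_i=\sigma_iw_i$. This vector has the required form.

On the limiting tree, the sum above is compound Poisson with jumps of size at most $4/\sqrt d$. The variable $h^t$ has mean $\lambda(\mathbb Ew^{t-1}-m_1)/m_2$ and variance $\mathbb E(w^{t-1})^2/m_2^2$. By induction and the central limit theorem, $h^t\to N(0,1)$ in law as $d\to\infty$, for each fixed $t$.

Similarly, $h^{t+1}-h^t$ has mean $o_d(1)$ and variance $\mathbb E(w^t-w^{t-1})^2/m_2^2$. It follows that
$$\limsup_{d\to\infty}\mathbb E(w^t-w^{t-1})^2\le4\big(\operatorname{Lip}(f)/m_2\big)^{2(t-1)}.$$
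So $\mathbb E[w^tw^{t-1}]$ is as close to $m_2^2$ as we wish, if we take $t$ large and then $d$ large.

At the root edge, Taylor's theorem gives
$$w_i=w^t_{i\to j}+\frac{s_{ij}\,f'(h^t_{i\to j})\,w^{t-1}_{j\to i}}{m_2\sqrt d}$$
up to an error of at most $C/d$, and likewise for $w_j$. The sign $s_{ij}$ and the messages from the two sides are independent. Therefore
$$\sqrt d\;\mathbb E[s_{ij}w_iw_j]=\lambda(\mathbb Ew^t)^2+\frac2{m_2}\,\mathbb Ef'(h^t)\;\mathbb E[w^tw^{t-1}]+o_d(1).\tag{8}$$

The root label is independent of the root weight, so $\sum_iv_i=o(n)$. Hence $v^\top Bv/n$ converges in probability to the left side of (8), while $\|v\|^2/n$ converges to $m_2^2+o_d(1)$. The lemma follows from (7). ∎

### 5.2 Flattening Does Not Disturb the Noise

Let $\mathcal C=120\cdot\operatorname{conv}\{st^\top:s,t\in\{\pm1\}^n\}$. The next lemma says that, on matrices in $\mathcal C$ of small Frobenius norm, the noise barely sees the nonlinear part of an entrywise function. The telescoping in its proof is the antithetic device of multilevel Monte Carlo [Gil15].

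**Lemma 5.2.** Let $\varphi:\mathbb R\to[0,1]$ have a bounded continuous second derivative, with $\varphi(0)=\varphi'(0)=0$. For every $\eta>0$ there is $C$ such that, for large $d$, a.a.s.
$$|\langle W,\varphi(T)\circ U\rangle|\le\eta n+C\|T\|_F\qquad\text{for all }T,U\in\mathcal C.$$

*Proof.* By convexity and rescaling $\eta$, it suffices to treat $U=st^\top$ with $s,t\in\{\pm1\}^n$.

Write $T$ as the expectation of $120$ times a random rank-one sign matrix. Let $T_r$ and $T_r'$ be independent averages of $r$ samples of that random matrix. Expectations in this proof are over these samples only, and constants depend only on $\varphi$ until the last step. Define
$$\Delta_r=\varphi\Big(\frac{T_r+T_r'}2\Big)-\frac{\varphi(T_r)+\varphi(T_r')}2.$$
Fix an integer $r_0<d$, and let $R$ be the first term of $r_0,2r_0,4r_0,\dots$ that is at least $d$. Then
$$\varphi(T)=\mathbb E\varphi(T_{r_0})+\sum_{r=r_0,2r_0,\dots,R/2}\mathbb E\Delta_r+\big(\varphi(T)-\mathbb E\varphi(T_R)\big).\tag{9}$$
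We bound the three parts using Lemma 4.1 and the a.a.s. bound $\|W\|_1\le4\sqrt d\,n$. Each application of Lemma 4.1 covers all possible samples and all $U$, so it holds for every $T$ at once.

*First part.* Since $\varphi(x)\le Cx^2$, we have $\mathbb E\varphi((T_r)_{ij})^2\le C(T_{ij}^2+r^{-2})$. There are at most $e^{5r_0n}$ possible matrices $\varphi(T_{r_0})\circ U$. So this part contributes at most
$$C\big(\sqrt{r_0}\,\|T\|_F+n/\sqrt{r_0}+r_0n/\sqrt d\big).$$

*Middle part.* Entrywise, $|\Delta_r|\le C(T_r-T_r')^2$. Hence $\mathbb E|(\Delta_r)_{ij}|^p\le Cr^{-p}$ for $p=2,4$. Form $\bar\Delta_r$ by setting to zero the entries of $\Delta_r$ that exceed $d^{1/4}/r$ in absolute value. By the fourth-moment bound, this changes each entry by at most $Cd^{-3/4}$ in expectation. The resulting cost is at most $Cd^{-1/4}n$.

There are at most $4^{(2r+1)n}\le e^{5rn}$ possible matrices $\bar\Delta_r\circ U$, and $\mathbb E\|\bar\Delta_r\|_F\le Cn/r$. So level $r$ contributes at most $C(n/\sqrt r+d^{-1/4}n)$. Summing over levels gives
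$$C\big(n/\sqrt{r_0}+d^{-1/4}n\log d\big).$$

*Last part.* By Taylor's theorem its entries are at most $C/R$ in absolute value. It contributes at most $Cn/\sqrt d$.

Choose $r_0$ large in terms of $\eta$, and then take $d$ large. ∎

### 5.3 The Flattened Program

Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\max(1-x^2/\varepsilon^2,\,0)^3$. Thus $\psi'\ge0$, and $\psi'$ vanishes outside $(-\varepsilon,\varepsilon)$. The algorithm can compute
$$\hat B=\frac{A-(d/n)J}{\sqrt d}=B+\frac S{\sqrt d}.$$

Let $\mathcal D=\{(X,u):X\succeq uu^\top,\ X_{ii}\le25\}$, a compact convex set. For $z\in[-1,1]^n$ and a constant $\gamma$ chosen below, define on $\mathcal D$
$$F_z(X,u)=\langle\hat B,\psi(T)\rangle-2\operatorname{tr}T-\frac\gamma{2n}\|X\|_F^2,\qquad T=X+zu^\top+uz^\top.$$
Call $P\in\mathcal D$ *stationary* if $\langle\nabla F_z(P),P'-P\rangle\le1$ for all $P'\in\mathcal D$.

The Frank–Wolfe method finds a stationary point in polynomial time. Indeed, maximizing this directional derivative over $P'$ is an SDP, which we solve to accuracy $1/4$. If the value found is at most $3/4$, we stop. Otherwise, a step of inverse-polynomial length toward $P'$ increases $F_z$ by an inverse-polynomial amount. This uses only that the diameter of $\mathcal D$ and the Lipschitz constant of $\nabla F_z$ are polynomially bounded. Since $|F_z|$ is also polynomially bounded, so is the number of steps.

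**Proposition 5.3.** There are absolute constants $\alpha,\beta,\gamma>0$ such that, for large $d$, a.a.s. the following holds with $v$ as in Lemma 5.1. For every monotone change and every $z\in[-1,1]^n$ with $|\langle z,\sigma\rangle|\le\alpha n$, every stationary point $(X,u)$ of $F_z$ satisfies
$$(v-z)^\top X(v-z)\ge\beta n^2.$$

*Proof.* Compare with $u^*=v-z$ and $X^*=u^*u^{*\top}$. This point lies in $\mathcal D$, and its matrix is $T^*=vv^\top-zz^\top$. Since $\sigma_iv_i\ge1+\varepsilon$,
$$\sigma_i\sigma_jT^*_{ij}\ge(1+\varepsilon)^2-1\ge\varepsilon.$$
Wherever $\psi'(T_{ij})\ne0$ we have $|T_{ij}|<\varepsilon$, and there $T^*_{ij}-T_{ij}$ has the sign of $\sigma_i\sigma_j$. Consequently
$$\langle S,\psi'(T)\circ(T^*-T)\rangle\ge0.$$
We may therefore drop $S$ from the stationarity inequality, and the adversary plays no further role. With $\varphi=1-\psi'$, what remains is
$$\frac\gamma n\langle X,X^*\rangle\ge\frac\gamma n\|X\|_F^2+\langle B-2I,T^*\rangle-\langle B-2I,T\rangle-\langle B,\varphi(T)\circ(T^*-T)\rangle-1.\tag{10}$$

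Put $x=\|X\|_F/n\le25$. Since $X\succeq uu^\top$, we have $\|u\|^2\le xn$ and $\|u\|_\infty\le5$. Thus $\|T\|_F\le Cn\sqrt x$. We now bound the three inner products on the right of (10). None of the constants will depend on $\gamma$.

*The target.* Choose $\alpha$ with $\lambda\alpha^2=\kappa/8$. Lemma 5.1, together with (5) applied to $zz^\top$, gives
$$\langle B-2I,T^*\rangle\ge\big(\tfrac78\kappa-Cd^{-1/4}\big)n.$$

*The current point.* Applying (5) to $X/25$ gives $\langle B-2I,X\rangle\le(Cd^{-1/4}+\lambda x)n$.

For the cross term, round $z$ and $u$ independently and without bias to $s\in\{\pm1\}^n$ and $t\in\{0,\pm5\}^n$, with $\Pr[t_i\ne0]=|u_i|/5$. Then $\mathbb E\|t\|^2=5\|u\|_1\le5n\sqrt x$. Lemma 4.1, applied to the at most $6^n$ matrices $st^\top$, gives
$$|z^\top Wu|\le Cn(x^{1/4}+d^{-1/2}).$$
Also $|z^\top(B-W-2I)u|\le(\lambda+2)n\sqrt x$. Altogether,
$$\langle B-2I,T\rangle\le Cn(x^{1/4}+d^{-1/4}).$$

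*The flattening.* By Grothendieck's inequality, $X$ and $X^*$ lie in $50\cdot\operatorname{conv}\{st^\top:s,t\in\{\pm1\}^n\}$. Each cross term lies in $5$ times this hull. So $T$ and $T^*-T$ belong to $\mathcal C$, and Lemma 5.2 bounds the contribution of $W$. The contribution of $\lambda\sigma\sigma^\top/n$ is at most $C\|T\|_1/n\le C\|T\|_F$. Hence
$$|\langle B,\varphi(T)\circ(T^*-T)\rangle|\le\tfrac18\kappa n+Cn\sqrt x.$$

For large $d$ and $n$, substituting these bounds into (10) gives
$$\frac\gamma{n^2}\langle X,X^*\rangle\ge\gamma x^2+\frac\kappa2-Cx^{1/4}.$$
Choose $\gamma$ so that $Cx^{1/4}\le\gamma x^2+\kappa/4$ for all $x\ge0$. The claim follows with $\beta=\kappa/(4\gamma)$. ∎

### 5.4 From Weights to Labels

Set $N=\lceil1250/\beta\rceil$ and $\nu=\frac12\sqrt{\beta/(50N)}$. The outer loop is a boosting iteration, as in proofs of weak regularity lemmas [TTV09].

> **Algorithm.** Start from $z=0$, and apply these steps recursively at depths $0,1,\dots,\lfloor\nu^{-2}\rfloor$.
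>
> 1. Find a stationary point $(X,u)$ of $F_z$.
> 2. Write its spectral decomposition as $X=25\sum_ke_ke_k^\top$, with orthogonal vectors $e_k$ of nonincreasing length.
> 3. Add $z,e_1,\dots,e_N$ to the list.
> 4. Recurse on the $2N$ vectors obtained by clipping $z\pm\nu e_k$ to $[-1,1]^n$, for $k\le N$.

The list size is bounded by an absolute constant $m$. Since $X_{ii}\le25$, each $e_k$ lies in $[-1,1]^n$. We describe the linear algebra as exact; inverse-polynomial precision affects only the constants.

*Proof of Theorem 1.4.* Work on the event of Proposition 5.3, and let $c=\min(\alpha,\nu/3)$. Suppose that every vector $e$ on the list has $|\langle e,\sigma\rangle|<cn$. Then the proposition applies to every $z$ that the algorithm processes.

Fix such a $z$. The eigenvalues of $X$ after the first $N$ are at most $25n/N$, and $\|v-z\|^2\le25n$. So they contribute at most $\beta n^2/2$ to $(v-z)^\top X(v-z)$. It follows that some $k\le N$ has $|\langle e_k,v-z\rangle|\ge2\nu n$.

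Recall that $v=(2+\varepsilon)\sigma+y$ and $|\langle e_k,\sigma\rangle|\le\nu n/3$. Hence $|\langle e_k,y-z\rangle|\ge\nu n$. For one choice of sign,
$$\|y-(z\pm\nu e_k)\|^2\le\|y-z\|^2-\nu^2n.$$
Clipping cannot increase this distance, because $y\in[-1,1]^n$. So along some branch of the recursion, $\|y-z\|^2$ falls by at least $\nu^2n$ more than $\nu^{-2}$ times. It starts at $\|y\|^2\le n$, which is a contradiction. This proves the claim about the list.

To produce $\hat\sigma$, multiply the vectors on the list by independent uniform coefficients in $[-1/m,1/m]$, and let $\bar e\in[-1,1]^n$ be their sum. Condition on all coefficients except that of one correlated vector. Then $\langle\bar e,\sigma\rangle$ is uniform on an interval of length at least $2cn/m$, so
$$\Pr\big[\,|\langle\bar e,\sigma\rangle|\le\delta cn/m\,\big]\le\delta.$$
Finally, draw independent signs $\hat\sigma_i$ with means $\bar e_i$. This changes the inner product with $\sigma$ by $o(n)$. ∎

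## 6 Summary

At large constant degree, the constant in the SDP guarantee of [MPW16] can be lowered to $8$ and no further, in the sense of Definition 1.1. With the same balance penalty, tightening the relaxation can lower it to $8P_*^2$ and no further. Neither value is the price of robust weak recovery, since a polynomial-time algorithm achieves it at $4.6$.

We have no reason to think that $4.6$ is optimal. It comes from keeping the weights within a factor of three, which we needed only to subtract $zz^\top$. What is the best constant for an efficient algorithm? And in this range, can a single labeling achieve a fixed overlap with probability $1-o(1)$?

## Appendix A. A Lower Bound on the Parisi Constant

The comparison between Theorems 1.3 and 1.4 does not depend on a numerical solution of the Parisi formula. We use the martingale duality of [EMS21] with an explicit martingale.

**Lemma A.1.** $P_*\ge\Gamma(3/4)/\big(\sqrt\pi\,\Gamma(5/4)\big)>0.7627$. In particular, $8P_*^2>4.65$.

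*Proof.* Auffinger and Chen [AC17, Theorem 1 and Corollary 2] prove that
$$P_*=\inf_\zeta\sup_u\Big\{\mathbb E\Big|\int_0^1\zeta(t)u_t\,dt+Y_1\Big|-\frac12\int_0^1\zeta(t)\,(\mathbb Eu_t^2+t)\,dt\Big\}.$$
Here $Y$ is a standard Brownian motion, and $u$ is progressively measurable with $|u|\le1$. The function $\zeta$ is nonnegative, nondecreasing, right-continuous and integrable.

Suppose that $u$ is a martingale with $|u_1|=1$ and $\mathbb Eu_t^2=t$. Bound the absolute value from below by its argument times $u_1$. The terms containing $\zeta$ then cancel, leaving $P_*\ge\mathbb E[u_1Y_1]$.

To construct such a $u$, take a Brownian motion $Z$ and let $M_s=\mathbb E[\operatorname{sign}Z_1\mid Z_s]=2\Phi(Z_s/\sqrt{1-s})-1$. Itô's formula gives $dM_s=H_s\,dZ_s$ with $\mathbb EH_s=\sqrt{2/\pi}$. Also $\mathbb EM_s^2=t(s):=\frac2\pi\arcsin s$.

Set $u_{t(s)}=M_s$ and $Y_{t(s)}=\int_0^s\sqrt{t'(r)}\,dZ_r$. Then $Y$ is a standard Brownian motion generating the time-changed filtration of $Z$, and $u$ is as required. Hence
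$$P_*\ge\int_0^1\sqrt{t'(s)}\;\mathbb EH_s\,ds=\frac2\pi\int_0^1(1-s^2)^{-1/4}\,ds=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}.\qquad∎$$
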